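# Minimax Off-Policy Reward Estimation via Stability of the Reverse KL Regularizer

Claude

*Autonomous unpublished manuscript*

## Abstract

Among separable convex regularizers, reverse KL is the only one whose multi-step implicit reward has a zero-variance inner term. We turn this uniqueness theorem into a sharp inequality that needs no separability and covers biased and nonlinear estimators. Consider $n\ge3$ actions and policies whose log-ratios to the reference are at most $L$ in magnitude. Suppose the implicit reward can be estimated with root-mean-square error $\varepsilon$ from $k$ fresh samples. Then, up to a linear term, the regularizer lies within $O(\varepsilon\sqrt{k+1}\min\{L,\log n\})$ of a multiple of reverse KL. This holds under explicit conditions on the reference, and the order is optimal simultaneously in $k$, $L$ and $n$. For diffuse references we also determine the minimax error of every $f$-divergence up to an absolute constant. An explicit correction attains it, with a worst-case variance that can be exponentially smaller in $L$ than that of the canonical correction.

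## 1 Introduction

How far can a regularizer move from reverse KL before its implicit reward becomes hard to estimate? Direct Preference Optimization (Rafailov et al., 2023) evaluates its reward from the probabilities of the logged actions. With other regularizers (Wang et al., 2024), the multi-step reward also involves an average over actions that the log does not contain.

Anonymous (2027) call this average the *inner term*. Their Theorem 1 shows that a separable regularizer with a constant inner-term integrand is a multiple of reverse KL. Their Theorem 2 gives a *canonical correction*, which lowers the variance from order $\delta^2$ to $O(\delta^4)$ when the policy is within a small distance $\delta$ of the reference. The non-separable case is left as a conjecture.

These results concern one family of estimators, and only zero variance or vanishing drift. They leave open whether a regularizer far from KL could have a very small estimation error, perhaps by being non-separable or by using a better estimator. The classical characterization of the logarithmic score (Shuford et al., 1966; Bernardo, 1979) is also an exact statement and does not decide this.

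Our contributions are the following.

1. **Sharp stability without separability.** We bound the distance from any regularizer to reverse KL by the error of its best estimator. The bound has the optimal order in the sample budget, the drift and the number of actions (Theorem 1).
2. **The minimax correction.** For diffuse references, one explicit quantity determines the minimax error of every $f$-divergence at every drift. We give an estimator that attains it (Theorem 2).
3. **The exact local rate.** Near the reference, the best error is determined by the order to which the regularizer agrees with KL. In particular, no estimator improves on mean squared error $\delta^4$ unless the agreement extends to third order (Corollary 2).

Appendix A discusses related work, and Appendix B contains the proofs.

## 2 Notation and Background

**Notation.** Fix a state with actions $\mathcal A=\{1,\dots,n\}$, where $n\ge3$. Write $p$ for the policy, $q$ for the reference, and $u_a=p_a/q_a$. Order the actions so that $q_1\ge\dots\ge q_n>0$, and put
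$$\rho:=\frac{1-q_1}{1-q_1-q_2}.$$
This number is large only if the second action outweighs all later actions together by a large factor. For uniform $q$, $\rho\le2$.

Let $\Delta^\circ$ be the set of policies with full support. The policies with drift at most $L$ form the set
$$\mathcal P_L:=\{p\in\Delta^\circ:\ |\log u_a|\le L\text{ for all }a\},\qquad \mathcal P_\infty:=\Delta^\circ .$$
The letter $C$ denotes an absolute constant that may change between occurrences. The oscillation of a function is its supremum minus its infimum.

**Regularizers.** A regularizer is any $C^1$ function $\Omega:\Delta^\circ\to\mathbb R$. This includes every differentiable convex function. It is *separable* if $\Omega(p)=\sum_aq_a\Omega_a(u_a)$. It is the $f$-divergence $D_f$ if every $\Omega_a$ equals one differentiable convex $f$ with $f(1)=0$.

**Regularized values.** In an MDP with reward $r$, discount $\gamma$ and weight $\beta>0$, the optimal values satisfy (Geist et al., 2019)
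$$V^*(s)=\max_p\{\langle p,Q^*(s,\cdot)\rangle-\beta\Omega(p)\},\qquad Q^*(s,a)=r(s,a)+\gamma\,\mathbb E\,V^*(s').\tag{1}$$

**Distance to reverse KL.** Define
$$\mathcal K:=\{p\mapsto c\,D_{\rm KL}(p\|q)+\langle v,p\rangle:\ c\in\mathbb R,\ v\in\mathbb R^n\},\qquad d_L(\Omega):=\min_{K\in\mathcal K}\ \sup_{\mathcal P_L}|\Omega-K|.$$
Linear terms are included because they can be moved into the reward. For convex $\Omega$ one may take $c\ge0$. Indeed, if $K$ is concave and $|\Omega-K|\le d$, an affine function separating $K$ from $\Omega+d$ is also within $d$ of $\Omega$.

## 3 Minimax Estimation for Off-Policy Preference Optimization

We identify the quantity to be estimated (Sec. 3.1), show that a small error forces closeness to reverse KL (Sec. 3.2), and construct a rate-optimal estimator for $f$-divergences (Sec. 3.3).

### 3.1 Intrinsic form of the implicit reward and its estimation error

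Let $e_a$ be the point mass at $a$. The *score* of $\Omega$ is
$$S_a(p):=\Omega(p)+D\Omega(p)[e_a-p].$$
This is the usual construction of a scoring rule from a convex function (McCarthy, 1956; Savage, 1971). It uses only derivatives along the simplex, and it satisfies
$$\sum_ap_aS_a(p)=\Omega(p),\qquad D\Omega(p)[z]=\sum_az_aS_a(p)\quad\text{when }\sum_az_a=0.\tag{2}$$

**Lemma 1 (Structural form).** *If the optimal policy $\pi^*$ has full support, then $Q^*(s,a)-V^*(s)=\beta S_a(\pi^*(\cdot|s))$. If transitions are deterministic and terminal values are zero, every complete trajectory satisfies*
$$\sum_t\gamma^tr(s_t,a_t)=V^*(s_0)+\beta\sum_t\gamma^tS_{a_t}(\pi^*(\cdot|s_t)).$$

The preference margin between two responses to a prompt is therefore a signed sum of scores, whatever shaping potential is used. If the policy varies only at a state that occurs once in the pair, estimating the margin amounts to estimating $S_a(p)$ there.

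**Definition 1 (Minimax error).** A *$k$-sample estimator* $T$ knows $\Omega$, $q$ and $L$. It receives the logged action $a$ and independent draws $b_1,\dots,b_k\sim p$ and $b'_1,\dots,b'_k\sim q$. It sees the value of $p$ at each of these actions. It may be biased, nonlinear or randomized. Set
$$R_{k,L}(\Omega):=\inf_T\ \sup_{p\in\mathcal P_L}\ \max_a\ \big(\mathbb E\,(T-S_a(p))^2\big)^{1/2}.$$

The maximum over $a$ reflects that off-policy data can contain any action. The case $k=0$ is estimation from the log alone.

For separable $\Omega$,
$$S_a(p)=\Omega_a'(u_a)-\mathbb E_{b\sim p}\Psi_b(u_b),\qquad \Psi_b(u):=\Omega_b'(u)-\Omega_b(u)/u,\tag{3}$$
and the expectation is the inner term. Definition 1 thus includes the Monte Carlo and logged-token estimators of Anonymous (2027), for every choice of generator. In particular, $R_{1,L}^2\le\sup_{\mathcal P_L}\operatorname{Var}_p\Psi$, and their condition that $\Psi$ be constant implies $R_{0,\infty}=0$.

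### 3.2 Every accurately estimable regularizer is close to reverse KL

We call the reference *diffuse* for $(k,L)$ if
$$16\,k\,e^Lq_1\le1.\tag{D}$$
Every reference satisfies (D) when $k=0$.

**Theorem 1 (Sharp stability).** *Let $k\ge0$ and $\Lambda:=\min\{L,\log n\}$.*

*(i) (Stability.) If $0<L<\infty$ and (D) holds, every regularizer satisfies*
$$d_L(\Omega)\le C\rho\,\sqrt{k+1}\;\Lambda\;R_{k,L}(\Omega).\tag{4}$$
*Without (D), the same bound holds with $(e^{L/2}/q_n)^k$ in place of $\sqrt{k+1}$.*

*(ii) (Whole simplex.) For every reference and every regularizer, $d_\infty(\Omega)\le C(\log n)\,R_{0,\infty}(\Omega)$.*

*(iii) (Sharpness.) Let $q$ be uniform. For all $n\ge3$, $k\ge0$ and $L\in(0,\infty]$, there is a smooth, strictly convex $f$ with $d_L(D_f)>0$ and*
$$d_L(D_f)\ge\tfrac1{300}\sqrt{k+1}\;\Lambda\;R_{k,L}(D_f).$$

Thus a regularizer at distance $d$ from KL forces an error of order at least $d/(\rho\Lambda\sqrt{k+1})$ on every estimator. By (iii), non-separable regularizers achieve no better order in this trade-off than $f$-divergences do. Appendix B.7 shows that the linear dependence on $\rho$ is necessary and that (D) cannot be deleted from Eq. 4.

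**Corollary 1 (Zero error).** *Suppose $\Omega(q)=0<\Omega(p)$ for $p\ne q$. For any $q$, $k$ and $L\in(0,\infty]$, we have $R_{k,L}(\Omega)=0$ if and only if $\Omega=c\,D_{\rm KL}(\cdot\|q)$ on $\mathcal P_L$ for some $c>0$.*

For $n\ge3$, this endpoint of Theorem 1 contains Theorem 1 of Anonymous (2027). Its case $k=0$, $L=\infty$ is the classical characterization of the logarithmic score.

Say that $\Omega$ *matches KL to order $j$* if, for some $K\in\mathcal K$, the degree-$j$ Taylor polynomial of $\Omega-K$ at $q$ vanishes.

**Corollary 2 (Local rate).** *Fix $q$, $k$ and $j\ge1$. Suppose $\Omega$ is $C^{j+1}$ near $q$ and matches KL to order $j$ but not to order $j+1$. Then $R_{k,L}(\Omega)=\Theta(L^j)$ as $L\to0$.*

Matching to order two means that the Hessian along the simplex is a multiple of the Fisher metric $\operatorname{diag}(1/q_a)$. For separable regularizers, this is the condition under which the canonical correction exists. Corollary 2 shows that the same condition governs all smooth regularizers and all estimators.

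### 3.3 Minimax correction for an $f$-divergence

Let $h(u):=uf'(u)-f(u)$, so that the inner term is $\mathbb E_q h(u)$. Fix $0<L<\infty$. Among the affine functions with $\ell_-\le h\le\ell_+$ on $[e^{-L},e^L]$, choose those with the largest $\ell_-(1)$ and the smallest $\ell_+(1)$. They are supporting lines at $1$ of the convex and concave envelopes of $h$. Put
$$W_L(f):=\ell_+(1)-\ell_-(1),\qquad \ell:=\frac{\ell_++\ell_-}2,\qquad \phi(u):=\frac{h(u)-\ell(u)}{1+u}.$$
The *minimax correction* is
$$\widehat S_a:=f'(u_a)-\ell(1)-\frac1k\sum_{i=1}^k\big[\phi(u_{b_i})+\phi(u_{b'_i})\big],\tag{5}$$
with the last term omitted when $k=0$. This is mixture importance sampling with control variates (Veach & Guibas, 1995; Owen & Zhou, 2000), with the coefficients fixed by the two envelopes.

**Theorem 2 (Minimax rate).** *Let $\bar k:=\max\{k,1\}$.*

*(i) (Upper bound.) For every reference, Eq. 5 has root-mean-square error at most $W_L(f)/(2\sqrt{\bar k})$ on $\mathcal P_L$. It is unbiased when $k\ge1$.*

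*(ii) (Optimality.) If $16\bar ke^Lq_1\le1$, then*
$$\frac{W_L(f)}{C\sqrt{\bar k}}\le R_{k,L}(D_f)\le\frac{W_L(f)}{2\sqrt{\bar k}}.$$

A reference with a few heavy actions can violate (D). Both lower bounds then apply to its tail.

**Corollary 3 (References with heavy actions).** *Let $k\ge1$ and $L<\infty$. Suppose $\mathcal T\subseteq\mathcal A$ has mass $m=q(\mathcal T)>0$ and $16ke^L\max_{b\in\mathcal T}q_b\le m$. On the policies in $\mathcal P_L$ that equal $q$ outside $\mathcal T$, every $\Omega$ is within $C\sqrt k\,\Lambda R_{k,L}(\Omega)$ of a member of $\mathcal K$. Moreover, $R_{k,L}(D_f)\ge mW_L(f)/(C\sqrt k)$.*

## 4 Examples

### 4.1 Standard divergences

In each row of Table 1, $h$ is convex or concave. Hence $W_L(f)$ is the distance at $u=1$ between $h$ and its chord.

Table 1: **The quantity that determines the minimax error.** Here $H_2$ is the binary entropy in nats.

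| Divergence | $f(u)$ | $h(u)$ | $W_L(f)$ |
|---|---|---|---|
| Reverse KL | $u\log u$ | $u$ | $0$ |
| Forward KL | $u-1-\log u$ | $\log u$ | $L\tanh(L/2)$ |
| Squared Hellinger | $(\sqrt u-1)^2$ | $\sqrt u-1$ | $1-1/\cosh(L/2)$ |
| Jensen–Shannon | $\frac12[u\log u-(u+1)\log\frac{u+1}2]$ | $\frac12\log\frac{u+1}2$ | $\frac12[\log2-H_2(\frac1{1+e^L})]$ |
| Pearson $\chi^2$ | $(u-1)^2$ | $u^2-1$ | $2\cosh L-2$ |

**The canonical correction can be exponentially suboptimal.** The canonical Hellinger generator $(\sqrt u-1)^2+\frac12(u-1)$ has $\Psi(u)=(\sqrt u-\frac12)/u$. Take $q$ uniform. Let $u=e^{-L}$ on $\lfloor n/2\rfloor$ actions, and let $u$ be constant on the others. This policy lies in $\mathcal P_L$, and $|\mathbb E_p\Psi|\le\frac12$, so
$$\operatorname{Var}_p\Psi\ge\tfrac13\big(\tfrac12e^{L/2}-1\big)^2-\tfrac14 .$$
For large $L$, the canonical estimator with $2k$ draws therefore has variance of order at least $e^L/k$. Eq. 5 uses the same number of draws and has variance at most $1/(4k)$ for every $L$.

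### 4.2 Non-separable regularizers

**Rényi divergence.** For $\alpha>0$, $\alpha\ne1$, let $D_\alpha=\frac1{\alpha-1}\log\mathbb E_qu^\alpha$. Taylor expansion gives
$$D_\alpha-\alpha D_{\rm KL}=\tfrac{\alpha(\alpha-1)}6\,\mathbb E_q(u-1)^3+O(\|p-q\|^4).$$
The cubic term is not identically zero when $n\ge3$. By Corollary 2, the minimax mean squared error is $\Theta(L^4)$ for every fixed budget.

**The non-separable conjecture.** Anonymous (2027, Appendix B.6) conjecture that no strictly convex non-separable divergence has constant $\langle p,\nabla\Omega\rangle-\Omega$. This quantity depends on how $\Omega$ is extended off the simplex, and the classical homogeneous extension (McCarthy, 1956) makes it vanish. The literal conjecture is therefore false.

For example, $\Omega=1-(\sum_a\sqrt{p_aq_a})^2$ is strictly convex on the simplex and vanishes only at $q$. Its inner term is $-1$ by Euler's identity. The tangential operator $(\partial_1-\partial_2)(\partial_1-\partial_3)(\partial_2-\partial_3)$ annihilates separable functions. Applied to this $\Omega$, it grows like $p_1^{-3/2}$ as $p_1\to0$ with $u_2$ and $u_3$ tending to distinct positive limits. So $\Omega$ is not separable.

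In this example the dependence on unlogged actions has moved into the gradient. When the requirement is placed on the whole score, Corollary 1 gives the intended uniqueness and Theorem 1 makes it quantitative.

## 5 Conclusion

The error of the best implicit-reward estimator controls the distance from a regularizer to reverse KL, with a factor of optimal order. For $f$-divergences and diffuse references, that error is determined by the gap between two envelopes of $uf'-f$.

Two questions remain. The first is the exact rate when the budget is large enough to reveal most heavy actions. The second concerns estimators that read the probabilities of actions of their own choosing. Our lower bounds do not cover them, and summing over the whole action set always gives zero error.

## A Related Work

**Regularizers in preference optimization.** Wang et al. (2024) extend DPO to $f$-divergences, and Pipano et al. (2026) allow nonconvex generators. Wu et al. (2026) study online learning under $f$-divergences, and Kim et al. (2026) treat the multi-step KL reward. The closest work is Anonymous (2027), to which we owe the problem, the inner term and the Fisher-metric condition for separable regularizers.

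**Local scoring rules and sum-form equations.** Exact locality characterizes the logarithmic score (Shuford et al., 1966; Bernardo, 1979). Dawid et al. (2012) characterize scores that read a prescribed neighborhood of the outcome. Maksa (1994) shows that if $\sum_ah(p_a)$ is bounded on the simplex, then $h$ is additive up to a bounded error; Kocsis (2001) also records an open-simplex version. Lemma 4 is a result of this type, for action-dependent functions on $\mathcal P_L$, with the errors bounded in total over all actions. Its last step is the duality-gap argument of Aubin & Ekeland (1976).

**Estimation from samples.** Observations that include the sampled item's probability are studied by Onak & Sun (2018). Near-optimality of affine estimators for linear functionals is a general phenomenon (Polyanskiy & Wu, 2019), and Theorem 2 is in that spirit. Theorem 1 must handle arbitrary nonlinear functionals with no symmetry. For this, Lemma 2 combines a covariance argument in the style of Chapman & Robbins (1951) with the Margulis–Russo differentiation formula (Russo, 1981).

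## B Proofs for Sec. 3

Unless stated otherwise, $L$ is finite. A *fiber of $a$* is a set $\{p\in\mathcal P_L:p_a=x\}$. Let $\omega$ be the largest oscillation of $S_a$ on a fiber of $a$, over all actions and fibers. Let $X_a=[\underline x_a,\bar x_a]$ be the range of $p_a$ on $\mathcal P_L$, so that
$$\underline x_a=\max\{e^{-L}q_a,\ 1-e^L(1-q_a)\},\qquad \bar x_a=\min\{e^Lq_a,\ 1-e^{-L}(1-q_a)\}.\tag{6}$$

### B.1 Proof of Lemma 1 (structural form)

At an interior maximizer $p$ in Eq. 1, we have $\langle e_a-p,Q^*\rangle=\beta D\Omega(p)[e_a-p]$ and $V^*=\langle p,Q^*\rangle-\beta\Omega(p)$. Together these give $Q^*(s,a)-V^*(s)=\beta S_a(p)$. With deterministic transitions, $r(s_t,a_t)=\beta S_{a_t}+V^*(s_t)-\gamma V^*(s_{t+1})$, and the discounted sum telescopes. ∎

### B.2 The gain from fresh samples

Let $k\ge1$, and let $T$ have root-mean-square error at most $\varepsilon$ on $\mathcal P_L$. By Jensen's inequality we may average out its internal randomness.

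**Lemma 2 (Parallel moves).** *Let $p,p'$ lie in one fiber of $a$ and agree outside disjoint sets $B_1,\dots,B_N\subseteq\mathcal A\setminus\{a\}$. Suppose $p(B_i)=p'(B_i)\le\frac1{2k}$ and $q(B_i)\le\frac1{2k}$ for all $i$. Then $|S_a(p)-S_a(p')|\le17\sqrt N\,\varepsilon$.*

*Proof.* For $x\in\{0,1\}^N$, let $p^x$ equal $p'$ on the sets $B_i$ with $x_i=1$ and equal $p$ elsewhere. Each $p^x$ lies in the fiber. Write $F(x)=\mathbb E_xT$ for the mean of $T$ under $p^x$. Then $|F(x)-S_a(p^x)|\le\varepsilon$ and $\operatorname{Var}_xT\le\varepsilon^2$.

**Step 1: Missing a block.** Let $M_i$ be the event that no draw falls in $B_i$. Its probability is at least $(1-\frac1{2k})^{2k}\ge\frac14$. The conditional law of the data given $M_i$ does not depend on $x_i$.

A draw from $p^x$ misses both $B_i$ and $B_j$ with probability $1-p(B_i)-p(B_j)$. This differs by $p(B_i)p(B_j)$ from the product of the two separate probabilities, and the same holds for $q$. Telescoping the product over the $2k$ draws gives, for $i\ne j$,
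$$|\operatorname{Cov}_x(1_{M_i},1_{M_j})|\le k\,p(B_i)p(B_j)+k\,q(B_i)q(B_j).$$
The covariance matrix of the indicators therefore has absolute row sums, and hence operator norm, at most $\frac14+1$.

Put $z_i=\operatorname{Cov}_x(T,1_{M_i})$. Then $\|z\|_2^2=\operatorname{Cov}_x(T,\sum_iz_i1_{M_i})\le\varepsilon\sqrt{5/4}\,\|z\|_2$. Since
$$G_i(x):=F(x)-\mathbb E_x[T\mid M_i]=-z_i/\mathbb P(M_i),$$
we obtain $\sum_iG_i(x)^2\le20\varepsilon^2$ for every $x$.

**Step 2: Switching blocks at random.** Let the $x_i$ be independent Bernoulli$(t)$ variables. Put $\mu(t)=\mathbb EF(x)$ and $\xi_i=(x_i-t)/(t(1-t))$. Differentiating the product measure gives $\mu'(t)=\sum_i\mathbb E[F\xi_i]$. This equals $\sum_i\mathbb E[G_i\xi_i]$, because $F-G_i$ does not depend on $x_i$. By Cauchy–Schwarz,
$$|\mu'(t)|\le\varepsilon\sqrt{\frac{20N}{t(1-t)}}.$$
Integrating over $(0,1)$ and adding the two biases gives $|S_a(p)-S_a(p')|\le(2+\pi\sqrt{20N})\varepsilon\le17\sqrt N\varepsilon$. ∎

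**Lemma 3.** *For every $k\ge0$, $\omega\le2(e^{L/2}/q_n)^kR_{k,L}$. Under (D), $\omega\le C\sqrt{k+1}\,R_{k,L}$.*

*Proof.* All draws equal $a$ with probability $(p_aq_a)^k\ge(e^{-L}q_n^2)^k$. On this event the output depends only on $(a,p_a)$. This proves the first bound, and also the second when $k=0$.

Now assume $k\ge1$ and (D). Put $\eta=1/(16k)$, so that $e^Lq_b\le\eta$ for all $b$. Lemma 2 applies to blocks of mass at most $8\eta$. Fix a fiber of $a$, and call $b\ne a$ *free* if $e^{-L}q_b<p_b<e^Lq_b$.

**Step 1: Removing free coordinates.** Start from any $p$ in the fiber. Divide $\mathcal A\setminus\{a\}$ greedily into blocks of $(p+q)$-mass at most $8\eta$, with all but the last of mass above $6\eta$. There are at most $7k$ blocks. Within each block, repeatedly transfer mass between two free coordinates until one reaches a bound. This leaves at most one free coordinate per block. By Lemma 2, $S_a$ changes by at most $17\sqrt{7k}\,\varepsilon$.

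While $N\ge2$ free coordinates remain, pair them and do the same within each pair. Such a round changes $S_a$ by at most $17\sqrt{N-1}\,\varepsilon$ and at least halves $N-1$. Summing the geometric series, we reach a policy with at most one free coordinate, at a total cost of at most $C\sqrt k\,\varepsilon$.

**Step 2: Connecting two such policies.** Let $v,v'$ lie in the fiber, each with at most one free coordinate. Put $\delta=v'-v$ and $\kappa=1-e^{-2L}$. Then $|\delta_b|\le\kappa e^Lq_b\le\kappa\eta$. With at most two exceptions, every nonzero $|\delta_b|$ equals $\kappa e^Lq_b$. Since $v_b\ge e^{-2L}v'_b$, the total $\sigma=\sum_b\max\{\delta_b,0\}$ is at most $\kappa$.

Tile $[0,\sigma]$ by intervals $I_b$ of length $\delta_b$, one for each $b$ with $\delta_b>0$. Tile it a second time by intervals $I_b$ of length $-\delta_b$, one for each $b$ with $\delta_b<0$. Cut $[0,\sigma]$ into at most $16k$ consecutive windows $Z_i$ of length $\kappa\eta$, the last possibly shorter. Define
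$$\delta^i_b=\operatorname{sign}(\delta_b)\,|I_b\cap Z_i|,$$
and let $B_i$ be the support of $\delta^i$. Each $\delta^i$ has coordinate sum zero, and $\sum_i\delta^i=\delta$.

An interval $I_b$ overlaps at most two windows, and they are consecutive. So the sets $B_i$ with odd $i$ are disjoint, as are those with even $i$. In each tiling, the intervals overlapping a given window have total length at most $3\kappa\eta$. Allowing for the two exceptions,
$$\sum_{b\in B_i}e^Lq_b\le6\eta+2\eta=8\eta.$$

The policy $v+\sum_{i\text{ odd}}\delta^i$ lies coordinatewise between $v$ and $v'$, so it is in the fiber. Two applications of Lemma 2 give $|S_a(v)-S_a(v')|\le34\sqrt{8k}\,\varepsilon$.

The two steps connect any two policies in the fiber at cost at most $C\sqrt k\,\varepsilon$. Let $\varepsilon\downarrow R_{k,L}$. ∎

### B.3 Sums that are nearly constant

**Lemma 4 (Affine sandwich).** *Let $h_a:X_a\to\mathbb R$ be continuous, and suppose $J(p)=\sum_ah_a(p_a)$ has oscillation at most $\epsilon$ on $\mathcal P_L$. There are affine functions $\ell_a^-\le h_a\le\ell_a^+$ on $X_a$, with slopes $c_-$ and $c_+$ independent of $a$, such that*
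$$W:=\sum_a(\ell_a^+-\ell_a^-)(p_a)\le C\rho\,\epsilon.$$
*The value of $W$ does not depend on $p\in\mathcal P_L$.*

*Proof.* **Step 1: Three variables.** Let $w_1\ge w_2\ge w_3>0$. Suppose that $Y=\{y\in\prod_i[0,w_i]:\sum_iy_i=\sigma\}$ projects onto each $[0,w_i]$. Let $H_i$ be continuous functions such that $\sum_iH_i(y_i)$ has oscillation at most $\epsilon$ on $Y$. We claim that $H_3$ is within $2\epsilon$ of an affine function, and that $H_1$ and $H_2$ are within $C\epsilon w_2/w_3$ of affine functions.

Let $\{i,j\}=\{2,3\}$ and $0<t\le w_3$. The projection property gives $w_i\le\sigma\le w_1+w_j$. Hence there is a $z$ with
$$\max\{0,\sigma-w_1-t\}\le z\le\min\{w_j-t,\sigma-w_i\}.$$
For every $x\in[0,w_i-t]$, the number $y_1=\sigma-x-z-t$ lies in $[0,w_1]$. Comparing the points of $Y$ with $(y_i,y_j)=(x+t,z)$ and $(y_i,y_j)=(x,z+t)$ gives
$$\big|H_i(x+t)-H_i(x)-H_j(z+t)+H_j(z)\big|\le\epsilon.$$
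So the increment $H_i(x+t)-H_i(x)$ has oscillation at most $2\epsilon$ in $x$. By subdivision, an increment of any length has oscillation at most $2\lceil w_i/w_3\rceil\epsilon$.

Let $\psi$ be $H_i$ minus its chord, and let $x$ maximize $|\psi|$. After a reflection we may assume $x\le w_i/2$. Comparing the increments on $[0,x]$ and $[x,2x]$,
$$|\psi(x)|\le|2\psi(x)-\psi(2x)|\le2\lceil w_i/w_3\rceil\epsilon.$$
This proves the claim for $H_2$ and $H_3$. For $H_1$, restrict to a segment of $Y$ on which $y_1$ covers $[0,w_1]$. Both $y_2$ and $y_3$ are affine in $y_1$ on this segment, so the claim for $H_1$ follows.

**Step 2: Each $h_a$ is within $\nu=C\rho\epsilon$ of an affine function.** Partition $\mathcal A$ into three groups with reference masses $m_1\ge m_2\ge m_3>0$. Restrict $J$ to the policies whose ratio is constant on each group. As in Eq. 6, the policy mass of a group with reference mass $m$ ranges over an interval of length
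$$w(m)=\min\{m(e^L-1),(1-m)(1-e^{-L})\}+\min\{m(1-e^{-L}),(1-m)(e^L-1)\}.$$
For a singleton $\{a\}$, this interval is $X_a$. The function $w$ is concave, vanishes at $0$, and satisfies $w(m)=w(1-m)$. Hence $w(m_1)\ge w(m_2)\ge w(m_3)$ and $w(m_2)/w(m_3)\le m_2/m_3$.

By Step 1, it suffices to find a partition with $\{a\}$ as one group, in which either $\{a\}$ is lightest or $m_2/m_3\le3\rho$. Put $m_0=1-q_1-q_2$.

- If $a\ge3$, use $\{a\}$, $\{1\}$ and the rest. Then $\{a\}$ is lightest.
- If $a\le2$ and $m_0\le q_2$, use $\{1\}$, $\{2\}$ and the rest. Then $m_2/m_3=q_2/m_0\le\rho$.
- If $a=2$ and $m_0>q_2$, the same partition makes $\{2\}$ lightest.
- If $a=1$ and $m_0>q_2$, assign the other actions one at a time to the lighter of two groups. Their masses differ by at most $q_2<(1-q_1)/2$, so their ratio is at most $3$. Either $\{1\}$ is lightest or $m_2/m_3\le3$.

**Step 3: Paying the error only once.** Let $\bar h_a$ be the concave envelope of $h_a$ on $X_a$. It is continuous, equals $h_a$ at the endpoints, and is locally affine wherever it exceeds $h_a$. By Step 2, $\bar h_a\le h_a+2\nu$.

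Take an extreme point of the set of maximizers of $\sum_a\bar h_a(p_a)$ on $\mathcal P_L$. At most one of its coordinates has $\bar h_a>h_a$. Otherwise we could transfer mass in both directions between two such coordinates and remain a maximizer. Therefore $\max\sum_a\bar h_a\le\max J+2\nu$.

We have $\mathcal P_L=\{p\in\prod_aX_a:\sum_ap_a=1\}$, and $q$ is interior to the box. Lagrange duality gives a number $c_+$ with
$$c_++\sum_aA_a=\max_{\mathcal P_L}\sum_a\bar h_a,\qquad A_a:=\max_{x\in X_a}\{\bar h_a(x)-c_+x\}.$$
Set $\ell_a^+(x)=c_+x+A_a$. Then $\ell_a^+\ge h_a$ and $\sum_a\ell_a^+(p_a)\le\max J+2\nu$. The same argument applied to $-h_a$ gives $\ell_a^-$. Subtracting yields $W\le\epsilon+4\nu$. ∎

### B.4 Proof of Theorem 1 (sharp stability)

Steps 1 to 3 show that $d_L(\Omega)\le C\rho\Lambda\omega$. Together with Lemma 3, this proves (i). We use $\min\{1,L\}\le\Lambda$, which holds because $n\ge3$.

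**Step 1: Approximate separability.** For $x\in X_a$, let $p^{a,x}\in\mathcal P_L$ put mass $x$ on $a$ and be proportional to $q$ elsewhere. Define
$$g_a(x)=S_a(p^{a,x}),\qquad G_a(x)=\int_{q_a}^xg_a(y)\,dy,\qquad h_a(x)=xg_a(x)-G_a(x).$$
These functions are continuous, and $|S_a(p)-g_a(p_a)|\le\omega$ on $\mathcal P_L$. Integrating the second identity of Eq. 2 along the segment from $q$ to $p$ gives
$$\Big|\Omega(p)-\Omega(q)-\sum_aG_a(p_a)\Big|\le\omega\|p-q\|_1\le2\omega(1-e^{-L})\le2\omega\min\{1,L\}.\tag{7}$$
The first identity gives $|\Omega(p)-\sum_ap_ag_a(p_a)|\le\omega$. Hence $\sum_ah_a(p_a)$ has oscillation at most $6\omega$.

Apply Lemma 4, and put $\Gamma_a=\ell_a^+-\ell_a^-$ and $r_a=h_a-\ell_a^-$. Then $0\le r_a\le\Gamma_a$ and $\sum_a\Gamma_a(p_a)=W\le C\rho\omega$.

**Step 2: Integrating from the upper endpoint.** We have $(G_a(x)/x)'=h_a(x)/x^2$. Integration over $[x,\bar x_a]$ gives
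$$G_a(x)=c_-x\log x+(\text{an affine function of }x)-x\int_x^{\bar x_a}\frac{r_a(y)}{y^2}\,dy.$$
The first two terms, summed over $a$, form a member of $\mathcal K$.

Let $\theta=\max\{c_+-c_-,0\}$. For $y\ge p_a$ we have $r_a(y)\le\Gamma_a(p_a)+\theta(y-p_a)$. The sum of the last terms therefore has magnitude at most
$$\sum_a\Gamma_a(p_a)\Big(1-\frac{p_a}{\bar x_a}\Big)+\theta U,\qquad U:=\sum_ap_a\int_{p_a}^{\bar x_a}\frac{y-p_a}{y^2}\,dy.\tag{8}$$
Since $1-p_a/\bar x_a\le1-e^{-2L}\le2\Lambda$, the first sum is at most $2\Lambda W$.

**Step 3: The difference of slopes.** Put $D=\sum_a(p_a-\underline x_a)=1-\sum_a\underline x_a$. From $\Gamma_a(\underline x_a)\ge0$ we get $\theta D\le W$. We show that $U\le4\Lambda D$.

Suppose first that $\underline x_a=e^{-L}q_a$ for all $a$. Then $D=1-e^{-L}$, and $(y-p_a)/y\le1-e^{-2L}\le2D$ in Eq. 8. Hence
$$U\le2D\sum_ap_a\log(\bar x_a/p_a).$$
The sum is at most $L-D_{\rm KL}(p\|q)\le L$, because $\bar x_a\le e^Lq_a$. It is also at most $\log n$, because $\bar x_a\le1$. So $U\le2\Lambda D$.

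Otherwise, Eq. 6 shows that the exceptional action has reference mass above $\frac12$. It is therefore action $1$ alone, and $D=(1-q_1)(e^L-e^{-L})$. Both $|X_1|$ and $\sum_{a\ge2}|X_a|$ are at most $D$. Thus $U\le\sum_a|X_a|(1-p_a/\bar x_a)\le4\Lambda D$.

Eqs. 7 and 8 now give $d_L(\Omega)\le2\Lambda\omega+6\Lambda W\le C\rho\Lambda\omega$.

**Step 4: The whole simplex.** Neither $\mathcal K$ nor $R_{0,\infty}$ depends on $q$, so take $q$ uniform. Assume $R_{0,\infty}<\infty$. By (i), for each integer $L\ge1$ there is $K_L\in\mathcal K$ within $C(\log n)R_{0,\infty}$ of $\Omega$ on $\mathcal P_L$. The supremum over $\mathcal P_1$ defines a norm on the finite-dimensional space $\mathcal K$, and the $K_L$ are bounded in that norm. A subsequential limit proves (ii).

**Step 5: An extremal divergence.** Let $q$ be uniform and $L\in(0,\infty]$. Put $\alpha=\min\{L,\log(n/2)\}\ge\Lambda/3$. Choose a smooth $w$ supported in $[0,\alpha]$, with $|w'|\le1$ and $w(\alpha/2)=\alpha/4$. Set
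$$f(u)=u\log u+\zeta\,u\,w(\log u).$$
Since $uf''(u)=1+\zeta(w'+w'')(\log u)$, the function $f$ is strictly convex for small $\zeta>0$. Its integrand is $\Psi(u)=1+\zeta w'(\log u)$. In Eq. 3, estimate the inner term by $1$ if $k=0$ and by a sample mean otherwise. This gives
$$R_{k,L}(D_f)\le\zeta/\sqrt{\max\{k,1\}}.\tag{9}$$

**Step 6: Its distance to KL.** Consider the policy with ratio $e^\sigma>1$ on $j$ actions and a constant ratio elsewhere, where $m=je^\sigma/n\le\frac12$. The other ratio is $(1-m)/(1-me^{-\sigma})\in[e^{-\sigma},1]$. The KL divergence of this policy is the binary divergence $\operatorname{kl}(m\|me^{-\sigma})$, which is nondecreasing in $\sigma$. It is also nondecreasing in $m$, being convex, nonnegative and zero at $m=0$.

Define $p$ by $\sigma=\alpha$ and $j=\lfloor ne^{-\alpha}/2\rfloor\ge1$, so that $m\in[\frac14,\frac12]$. Define $p'$ by $\sigma=\alpha/2$ and $j'=\lfloor je^{\alpha/2}\rfloor$, so that $m'\in[m/2,m]$. Both lie in $\mathcal P_L$, and $0\le D_{\rm KL}(p'\|q)\le D_{\rm KL}(p\|q)$.

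The function $\Phi=D_f-D_{\rm KL}$ vanishes at $q$ and $p$, while $\Phi(p')\ge\zeta\alpha/32$. Suppose $|\Phi-K|\le d$ on $\mathcal P_L$ for some $K\in\mathcal K$. Averaging over permutations of the actions, we may assume $K=cD_{\rm KL}+\text{const}$. Then $K(p')$ lies between $K(q)$ and $K(p)$, so $|K(p')|\le d$ and $\Phi(p')\le2d$. Hence $d_L(D_f)\ge\zeta\Lambda/192$. With Eq. 9, this proves (iii). ∎

### B.5 Proof of Theorem 2 (minimax rate)

**Step 1: Upper bound.** Put $\Gamma=\ell_+-\ell_-$. Then $|h-\ell|\le\Gamma/2$ on $[e^{-L},e^L]$. Since $\mathbb E_qu=1$, we have $\mathbb E_q\ell(u)=\ell(1)$ and $\mathbb E_q\Gamma(u)=W_L(f)$. This proves the bound for $k=0$.

For $k\ge1$, the identity $\mathbb E_p\phi+\mathbb E_q\phi=\mathbb E_q(h-\ell)$ gives unbiasedness. Because $\Gamma$ is affine,
$$\frac{\Gamma(e^L)}{1+e^L}+\frac{\Gamma(e^{-L})}{1+e^{-L}}=\Gamma(1)=W_L(f).$$
Both terms are nonnegative, and $\Gamma(u)/(1+u)$ is monotone. Hence $\Gamma(u)/(1+u)\le W_L(f)$ on the whole interval, and
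$$\operatorname{Var}\widehat S_a\le\frac1k\,\mathbb E_q\big[(1+u)\phi(u)^2\big]\le\frac1{4k}\,\mathbb E_q\frac{\Gamma(u)^2}{1+u}\le\frac{W_L(f)^2}{4k}.$$

**Step 2: Lower bound.** The hypothesis gives $\rho\le2$ and $q_1+q_2\le1/(1+e^L)$. Any two actions can therefore be given arbitrary ratios in $[e^{-L},e^L]$, and the policy can be completed in $\mathcal P_L$ with a constant ratio elsewhere. In particular, $X_a=[e^{-L}q_a,e^Lq_a]$.

Let $J(p)=\sum_aq_ah(u_a)$. Since $S_a=f'(u_a)-J$, the oscillation of $J$ on any fiber is at most $\omega$. Given $p,p'\in\mathcal P_L$, choose $p''\in\mathcal P_L$ with $p''_1=p_1$ and $p''_2=p'_2$. This shows that $J$ has oscillation at most $2\omega$ on $\mathcal P_L$.

Apply Lemma 4 to $h_a(x)=q_ah(x/q_a)$. The affine functions $u\mapsto\ell_a^\pm(q_au)/q_a$ enclose $h$, so $(\ell_a^+-\ell_a^-)(q_a)\ge q_aW_L(f)$. Summing over $a$ gives $W_L(f)\le C\omega$, and Lemma 3 completes the proof. ∎

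### B.6 Proofs of the corollaries

*Proof of Corollary 1.* If $R_{k,L}=0$ and $L<\infty$, the unconditional bound in Theorem 1(i) gives $\Omega=cD_{\rm KL}+\langle v,\cdot\rangle$ on $\mathcal P_L$. Stationarity at $q$ makes all coordinates of $v$ equal. Then $\Omega(q)=0$ gives $v=0$, and positivity gives $c>0$. For $L=\infty$, apply this to every finite $L$. Conversely, the score of $cD_{\rm KL}$ is $c\log u_a$, which is observed. ∎

*Proof of Corollary 2.* Let $K$ match $\Omega$ to order $j$. On $\mathcal P_L$, both $\Omega-K$ and its derivative are $O(L^j)$. The score of $K$ is observed, and it estimates $S_a$ with error $O(L^j)$.

Suppose that $R_{k,L}=o(L^j)$ along a sequence $L\to0$. The unconditional bound in Theorem 1(i) gives $K_L\in\mathcal K$ with $\sup_{\mathcal P_L}|\Omega-K_L|=o(L^{j+1})$. The set $\mathcal P_L$ contains a relative ball around $q$ of radius proportional to $L$. Taking a second difference at this scale shows that the KL coefficient of $K_L$ stays bounded.

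The degree-$(j+1)$ Taylor polynomial of $\Omega-K_L$ is therefore $o(L^{j+1})$ on that ball. By rescaling and equivalence of norms, all its coefficients tend to zero. The Taylor polynomials of members of $\mathcal K$ form a closed subspace, so $\Omega$ matches KL to order $j+1$. This is a contradiction. ∎

*Proof of Corollary 3.* Let $\tilde q=q|_{\mathcal T}/m$. For a policy $\tilde p$ on $\mathcal T$, let $p$ equal $m\tilde p$ on $\mathcal T$ and $q$ elsewhere, and set $\tilde\Omega(\tilde p)=\Omega(p)/m$. By Eq. 2, its score is
$$\tilde S_a(\tilde p)=S_a(p)+\frac1m\sum_{b\notin\mathcal T}q_bS_b(p).$$
A draw from $p$ or $q$ can be simulated from one draw from $\tilde p$ or $\tilde q$ and independent randomness. Estimating each term and applying Minkowski's inequality gives $R_{k,L}(\tilde\Omega)\le R_{k,L}(\Omega)/m$.

The reference $\tilde q$ satisfies (D) and has $\rho\le2$. Also $D_f(p\|q)=mD_f(\tilde p\|\tilde q)$ for every $f$, including that of KL. Theorems 1(i) and 2(ii), applied on $\mathcal T$, give the two claims. ∎

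### B.7 Dropping the conditions on the reference

**The factor $\rho$ is necessary.** Take $q=(\frac{1-\tau}2,\frac{1-\tau}2,\tau)$, $L=1$ and
$$\Omega=D_{\rm KL}+\frac{(p_1-p_2)^2}{p_1+p_2}.$$
Let $\tau\to0$, so that $\rho\sim1/(2\tau)$. The added term is homogeneous of degree one, so its score is its gradient. That score vanishes for action $3$ and varies by $O(\tau)$ on the fibers of actions $1$ and $2$. Thus $R_{0,1}=O(\tau)$.

On the segment $u=(1+z,1-z,1)$ with $|z|\le\frac12$, the added term equals $(1-\tau)z^2$. The function $z^2$ is not in the span of $1$, $z$ and $(1+z)\log(1+z)+(1-z)\log(1-z)$. So $d_1(\Omega)$ stays bounded away from zero, and $d_1/R_{0,1}$ is at least a constant multiple of $\rho$.

**Condition (D) cannot be deleted.** If $n=3$, any draw different from $a$ reveals the whole policy. Hence $R_{k,L}\le q_1^{k/2}R_{0,L}$. For any $\Omega$ with $d_L(\Omega)>0$, Eq. 4 then fails once $k$ is large.
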